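# Exploration by Pure Pessimism in Online Reinforcement Learning via Randomized Quantile Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

Pessimism is the standard defense against epistemic uncertainty, and it is widely held to prevent online learning. We show that this conflict can disappear when the agent randomizes and the risk measure is applied to the value of the randomized policy. Randomization hedges estimation errors, and the hedge is enough to explore. We analyze three rules that always deploy an exact maximizer of a pessimistic value, with no bonus, forced exploration, or optimistic prior. The first maximizes a fixed, very low posterior quantile of the return. Its worst-case regret is $\widetilde O(H^2S\sqrt{AK})$ in episodic tabular MDPs with unknown rewards and transitions, and it is minimax optimal up to a logarithm when transitions are known. The second is a nested quantile recursion that keeps all its data and certifies every policy it deploys. Its regret is of order $\sqrt K$, up to logarithms, for each fixed horizon. In bandits this rule fails under mild pessimism and is nearly minimax optimal under strong pessimism. The third attains the minimax rate, up to logarithms, in contextual bandits with a general function class, and its policies improve almost monotonically.

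## 1 Introduction

An agent with little data can protect itself by choosing the policy whose lower confidence bound, or lower posterior quantile, is largest. This principle underlies percentile optimization (Delage and Mannor, 2010) and much of offline reinforcement learning (RL) (Jin et al., 2021). Online, it appears self-defeating. An action with few observations is penalized, so it is avoided, so its penalty never shrinks.

Song, Wang, and Zhou (2026) formalize this conflict as a robustness–exploration trade-off. They study the quantile Bayesian risk MDP (BR-MDP), whose Bellman backup applies a posterior quantile to each state–action pair separately. They give an example in which a fixed lower-tail level incurs linear regret. Their algorithm therefore raises the level into the upper tail over time, and its regret analysis rests on the resulting optimism. Earlier, Wang and Zhou (2025) added an exploration bonus to a risk-averse backup. In both approaches, the agent explores by departing from the policy it considers most robust.

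We ask whether any departure is needed. *Can an agent that always deploys its most robust policy learn at the $\sqrt K$ rate?*

When the rewards are uncertain, it can. If two actions have independent errors, their mixture is less risky than either action, so a sufficiently cautious agent prefers the mixture. A backup that evaluates actions one at a time cannot see this benefit. The difficulty is to show that hedging keeps enough mass on good actions, abandons bad ones quickly, and reaches distant states. Our contributions are as follows. Here $S,A,H,K$ are the numbers of states, actions, stages, and episodes.

1. **Efficient exploration in all tabular MDPs.** We maximize a fixed lower quantile of the whole return, using lower confidence bounds for the transitions and the latest batch for the reward posterior. The expected regret is $\widetilde O(H^2\sqrt{\Gamma SAK})$ in every MDP, where $\Gamma\le S$ bounds the number of successor states. With known transitions it is $O(H\sqrt{SAK\ln(HSA)})$. No coverage or mixing assumption is needed, and the prior mean reward may be arbitrarily close to zero (Theorem 1).

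2. **A BR-MDP that stays in the lower tail.** Mixing actions inside each quantile backup gives regret $\widetilde O(\sqrt K)$ for fixed $S,A,H$, using all the data and fixed quantile levels. For $H=1$ the regret is $\widetilde O(\sqrt{SAK})$ (Theorem 2). In bandits, the rule succeeds when $\ln(1/\alpha)$ exceeds $A$ by a polylogarithmic factor. It has linear regret when $\ln(1/\alpha)$ is below $A$ by such a factor (Proposition 4).

3. **General state and action spaces.** In contextual bandits with a reward class $\mathcal F$, repeatedly deploying a $\chi^2$-pessimistic offline learner gives regret $\widetilde O(\sqrt{CK\ln|\mathcal F|})$ against every policy whose density with respect to the initial policy is at most $C$. For finite action sets, $C=A$ covers all policies (Theorem 3).

All guarantees are frequentist: the posteriors define the rules and are not assumed to be correct. To our knowledge, these are the first $\sqrt K$ worst-case regret bounds for purely pessimistic rules whose policy class does not itself enforce exploration.

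### 1.1 Related Work

Negative results for pessimism concern rules that score each action separately. Banihashem et al. (2023) show that such agents fail in two-armed bandits at any level of pessimism. Sentenac et al. (2025) switch between lower and upper confidence bounds, and Huang et al. (2022) supply a pessimistic learner with data from a separate explorer. Efficient exploration is usually obtained from bonuses (Azar et al., 2017), upper posterior quantiles (Tiapkin et al., 2022), or posterior sampling (Goo and Hong, 2026).

The observation that randomization hedges ambiguity goes back to Raiffa (1961); see also Wiesemann et al. (2013) and Delage et al. (2019). Manski (2009) notes that diversified treatment under the minimax-regret criterion generates experiments as a by-product. Our contribution is the regret analysis of repeated hedging.

The closest algorithmic work is that of Zenati et al. (2023), who redeploy the variance-penalized learner of Swaminathan and Joachims (2015). Their analysis assumes bounded importance weights between all policies in the class, so exploration cannot collapse. Our policies may assign probability zero to an action. The penalty in Theorem 3 is familiar from offline learning (Li et al., 2022; Huang et al., 2025). The rate in that theorem is known for algorithms designed to explore (Simchi-Levi and Xu, 2022; Zhu and Mineiro, 2022; Levy and Mansour, 2026).

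Our proofs borrow several ideas. The objective in Theorem 1 resembles the reward-weighted likelihood of Dayan and Hinton (1997), combined with a log-barrier on occupancy measures (Lee et al., 2020). Its telescoping potential is that of multiplicative weights, as used for MDPs by Zimin and Neu (2013) and for finite populations by Celis et al. (2017). Theorem 2 uses a classical Pólya urn martingale (see Pemantle, 2007).

## 2 Bayesian Risk with Randomized Policies

### 2.1 Model

**Unknown true environment.** We consider an episodic MDP with $H$ stages, $S$ states, $A\ge2$ actions, and a known initial distribution $\nu$. We write $x=(h,s,a)$ for a stage–state–action triple. Playing $x$ yields a reward in $[0,1]$ with unknown mean $r(x)$. If $h<H$, the next state is drawn from an unknown distribution $P^c(\cdot\mid x)$ supported on at most $\Gamma\ge1$ states.

For a randomized Markov policy $\pi$, let $d^\pi(x)$ be the probability of visiting $x$. Its value is $V^\pi=\langle d^\pi,r\rangle$. Fix an optimal policy $\pi^*$, with value $V^*$ and occupancy measure $d^*$. We use $V_h^\pi$, $V_h^*$, and $Q^*$ for the usual value functions. The regret $R(K)$ is the sum of $V^*-V^\pi$ over the policies deployed in $K$ episodes. The agent knows $K$. Throughout,
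$$
D:=HSA,\qquad L:=\lceil\ln(4SDK^2)\rceil .
$$
In particular, $L\ge3$ and $L\ge1+\ln K$.

**Posterior quantile value.** Let $\rho^\alpha$ denote the left $\alpha$-quantile and let $\tilde r$ be a draw from the reward posterior. We evaluate an occupancy measure $d$ by $\rho^\alpha(\langle d,\tilde r\rangle)$. As in Delage and Mannor (2010), the quantile concerns only epistemic uncertainty, and the policy's own randomization is averaged inside it.

The levels in our algorithms never depend on visit counts. This matters because a count-dependent level can charge a constant minus a bonus, which is equivalent to optimism.

### 2.2 Failure without Randomization

The following elementary fact, in the spirit of Banihashem et al. (2023), is our baseline.

**Proposition 1.** *Consider a two-armed Bernoulli bandit with uniform priors. Suppose that the agent plays an arm with the largest posterior $\alpha_k$-quantile, for arbitrary, possibly adaptive levels $\alpha_k\in(0,1/2]$. Then $\mathbb E R(K)\ge K/16$ on some instance. The same holds if the agent keeps its arm fixed over batches of $n\ge8\ln(2K)$ episodes and uses only the latest batch in its posterior.*

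### 2.3 Asymptotic Analysis of the Lower Tail

For randomized policies, low quantiles reward diversification.

**Proposition 2.** *Let $\tilde r(x)\sim\mathrm{Beta}(c_x,c'_x)$ be finitely many independent variables, and put $|c|=\sum_xc_x$. There is a constant $\kappa>0$ such that, for every strictly positive vector $d$,*
$$
\lim_{\alpha\downarrow0}\alpha^{-1/|c|}\rho^\alpha(\langle d,\tilde r\rangle)=\kappa\prod_xd(x)^{c_x/|c|}.
\tag{1}
$$
*Let $\mathcal D$ be a compact convex set of nonnegative vectors that contains a strictly positive vector. As $\alpha\downarrow0$, all maximizers of $\rho^\alpha(\langle d,\tilde r\rangle)$ over $\mathcal D$ converge to the unique maximizer of $\sum_xc_x\ln d(x)$.*

Both propositions are proved in Appendix EC.1. Proposition 2 has a simple explanation. The return is close to zero only if every reward on which the policy relies is close to zero. A very cautious agent therefore relies a little on every reachable reward, including those that take many steps to reach.

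## 3 Online RL via Pure Pessimism

### 3.1 A Lower Quantile of the Whole Return

We divide the episodes into $M=\lceil K/n\rceil$ batches of length $n\le K$. Each observed reward is replaced by a Bernoulli variable with that mean. Let $Y_m(x)$ be the number of unit rewards collected at $x$ in batch $m$, with $Y_0=0$.

Transitions are evaluated pessimistically. Let $N_m(x)$ and $\widehat P_m$ be the visit count and empirical kernel before batch $m$. Starting from $\underline P_0=0$, set
$$
\underline P_m(s'\mid x)=\max\left\{\underline P_{m-1}(s'\mid x),\ \Bigl(\sqrt{\widehat P_m(s'\mid x)}-\sqrt{L/N_m(x)}\Bigr)_+^2\right\}.
\tag{2}
$$
The old row is kept if $N_m(x)=0$ or if the new row would sum to more than one. The missing mass in a row ends the episode with no further reward.

Let $\underline d_m^\pi$ be the occupancy measure of $\pi$ in this model, and let $\mathcal D_m$ be the polytope of these measures. Let $\mathcal X_m$ be the set of triples that some policy reaches in this model. The uniform policy reaches all of $\mathcal X_m$.

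> **Algorithm 1 (pure quantile pessimism).**
> **Input:** batch length $n$, prior $\mathrm{Beta}(1,b_0)$ with any $b_0>0$, and level $\alpha$.
>
> For $m=1,\ldots,M$:
> 1. Update $\underline P_m$ by (2).
> 2. Form the independent Beta posteriors of the rewards from the prior and batch $m-1$.
> 3. Choose $q_m\in\arg\max_{q\in\mathcal D_m}\rho^\alpha(\langle q,\tilde r\rangle)$.
> 4. Deploy $\pi_m(a\mid h,s)\propto q_m(h,s,a)$ for $n$ episodes, acting uniformly at states to which $q_m$ gives no mass.

Following Proposition 2, we define the rule at *level zero* by letting $q_m$ maximize
$$
F_m(q):=\sum_{x\in\mathcal X_m}\bigl(1+Y_{m-1}(x)\bigr)\ln q(x)
\tag{3}
$$
over $\mathcal D_m$. This is a concave program with linear flow constraints. It does not depend on $b_0$, so the prior mean $1/(1+b_0)$ may be as low as we like. In a bandit, its solution is $\pi_m(a)\propto1+Y_{m-1}(a)$.

### 3.2 A Nested Quantile Recursion

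The second rule keeps all the data and replans after every episode. It uses a Gaussian working posterior for each backup, as in Osband et al. (2016), with prior mean zero, prior precision $2L$, and unit noise variance.

Suppose that $x=(h,s,a)$ has been visited $N(x)$ times, with rewards $R_i$ and successors $s_i'$. Its posterior precision and mean are
$$
\phi(x)=2L+N(x),\qquad \widehat Q(x)=\frac1{\phi(x)}\sum_{i\le N(x)}\bigl(R_i+\underline V_{h+1}(s'_i)\bigr),
$$
where $\underline V_{H+1}=0$. Let $\Phi$ be the standard normal distribution function. At level $\alpha_h=\Phi(-z_h)<1/2$, the largest quantile of a mixed action is
$$
\lambda_h(s)=\max_{p}\left\{\sum_ap_a\widehat Q(h,s,a)-z_h\Bigl(\sum_a\frac{p_a^2}{\phi(h,s,a)}\Bigr)^{1/2}\right\},
\tag{4}
$$
where $p$ ranges over distributions on actions.

**Algorithm 2** solves (4) backward in $h$, sets $\underline V_h(s)=\max\{\lambda_h(s),0\}$, and deploys the maximizing mixtures. Restricting $p$ to point masses would give the usual action-by-action quantile backup.

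### 3.3 General Function Classes

The third rule applies when $H=1$, with arbitrary measurable state and action spaces. We assume that $r$ belongs to a finite class $\mathcal F$ of $[0,1]$-valued functions. The rule does not need to know $\nu$.

Given an initial policy $\pi_1$ and $C\ge1$, let $\Pi_C$ be the set of policies with $d\pi(\cdot\mid s)/d\pi_1(\cdot\mid s)\le C$ for every $s$. Put $G=\lfloor\log_2(8CK)\rfloor+1$. We use $G$ batches of each length $1,2,4,\ldots$ until $K$ episodes have been played. Let $J=O(G\ln(2K))$ be the number of batches and $n_j$ their nominal lengths. For $\delta\in(0,1/2)$, set
$$
L_{\mathcal F}=3\ln(J|\mathcal F|/\delta),\qquad \beta=\sqrt{CJL_{\mathcal F}K},\qquad \epsilon_j=\beta/n_j .
$$

**Algorithm 3** deploys $\pi_j$ in batch $j$ and fits $\hat r_j\in\mathcal F$ to that batch by least squares. It then lets $\pi_{j+1}$ maximize
$$
\underline V_j(\pi):=\mathbb E_{s\sim\nu}\left[\mathbb E_{a\sim\pi}\hat r_j(s,a)-\frac{\epsilon_j}2\,\mathbb E_{a\sim\pi_j}\Bigl(\frac{d\pi}{d\pi_j}\Bigr)^2\right]-\frac{L_{\mathcal F}}{2\beta},
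\tag{5}
$$
which is $-\infty$ if the density does not exist. The maximization is carried out state by state. Its solution has density $(\hat r_j-\hat\lambda_j(s))_+/\epsilon_j$ with respect to $\pi_j$, where $\hat\lambda_j(s)$ normalizes the density.

In a finite problem, (5) is, up to a constant, the entropic risk of the return under independent Gaussian posteriors whose precisions are the expected visit counts.

## 4 Regret Analysis

### 4.1 Exploration in Every Tabular MDP

Consider Algorithm 1 at level zero. Write $d_m=d^{\pi_m}$ for the true occupancy measure of the deployed policy. Write $w_m=\underline d_m^{\pi^*}$ for the pessimistic occupancy measure of the optimal policy. Let $\mathbb E_m$ denote expectation given the data before batch $m$.

**Lemma 1 (progress in one batch).** *If $\underline P_m\le P^c$ entrywise, then*
$$
V^{\pi_m}+\frac Dn\ \ge\ \langle w_m,r\rangle-\mathbb E_m\sum_xw_m(x)r(x)\ln\frac{q_{m+1}(x)}{q_m(x)}+\frac13\,\mathbb E_m\sum_x\frac{w_{m+1}(x)}{n\,q_{m+1}(x)},
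\tag{6}
$$
*where terms with zero weight are omitted.*

The logarithmic term nearly telescopes over batches. The last term is large when the agent neglects triples that $\pi^*$ uses, and it pays for the pessimism in (2).

**Theorem 1.** *Let $1\le n\le K$ and $b_0>0$. The following hold in every MDP.*

*(i) At level zero, Algorithm 1 satisfies*
$$
\mathbb E R(K)\le D\lceil K/n\rceil+53\,nH^3\Gamma L^3 .
$$

*(ii) If $P^c$ is known and is used in place of $\underline P_m$, then at level zero*
$$
\mathbb E R(K)\le D\lceil K/n\rceil+nV^*\ln D .
$$

*(iii) There is an $\alpha_0>0$, depending only on quantities known to the agent, such that these bounds hold with an additional $+1$ at every fixed level $\alpha\in(0,\alpha_0]$.*

Lemma 1 and Theorem 1 are proved in Appendix EC.2. In (i), take $n=\min\{K,\lceil\sqrt{SAK/\Gamma}/H\rceil\}$. Together with the trivial bound $R(K)\le HK$, this gives
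$$
\mathbb E R(K)=\widetilde O\bigl(H^2\sqrt{\Gamma SAK}\bigr)
$$
for all $K$. One may always take $\Gamma=S$. The bound exceeds the general minimax rate $\sqrt{H^3SAK}$ by a factor $\sqrt{H\Gamma}$, up to logarithms. It applies to combination locks, where undirected randomization needs exponentially many episodes.

In (ii), taking $n$ of order $\sqrt{SAK/\ln D}$ gives $O(H\sqrt{SAK\ln D})$. For $K\ge SA$ this is optimal up to the logarithm. Indeed, with uniform transitions the MDP consists of $HS$ unrelated $A$-armed bandits, each played about $K/S$ times.

The quantile at a very low level is close to zero, so it is not itself a useful performance guarantee. The next result shows that the same objective also gives an informative lower bound on policy improvement.

**Proposition 3.** *In the setting of Theorem 1(ii), with probability at least $1-1/K$, for all $m<M$ and all policies $\pi$,*
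$$
V^\pi\ge V^{\pi_m}+\frac{F_{m+1}(d^\pi)-F_{m+1}(d_m)}n-\frac{4HDL}n .
$$
*The policy $\pi_{m+1}$ maximizes the right-hand side. In particular, $V^{\pi_{m+1}}\ge V^{\pi_m}-4HDL/n$.*

### 4.2 Certified Learning from All the Data

For Algorithm 2, the key fact is that strong pessimism nearly preserves the optimal action's share of the data. We state it for a single backup and suppress $(h,s)$.

**Lemma 2 (hedged backup).** *The value $\lambda$ and the unique maximizer $p$ of (4) satisfy*
$$
\sum_a\phi_a(\widehat Q_a-\lambda)_+^2=z^2,\qquad p_a\propto\phi_a(\widehat Q_a-\lambda)_+ .
\tag{7}
$$
*Let $W=\sum_a\phi_a$, and suppose that $|\widehat Q_a-Q_a|\le b/\sqrt{\phi_a}$ for all $a$. Suppose also that $z=5Lb\sqrt A$ and that a maximizer $a^*$ of $Q$ has $\phi_{a^*}\ge W/(16A)$. Then $\Delta:=Q_{a^*}-\lambda$ satisfies*
$$
p_{a^*}\ge\Bigl(1-\frac1L\Bigr)\frac{\phi_{a^*}}W,\qquad
0<\Delta\le5z\sqrt{\frac AW},\qquad
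\Delta\le4b\sqrt{\frac AW}+z\sqrt W\,\frac{p_{a^*}}{\phi_{a^*}} .
\tag{8}
$$

Let $\pi^k$ and $\underline V^k$ be the policy and value function that Algorithm 2 computes for episode $k$.

**Theorem 2.** *Run Algorithm 2 with the fixed levels defined by*
$$
z_{H+1}=0,\qquad z_h=15HL^{3/2}\sqrt A+40LA\sqrt S\,z_{h+1}.
$$
*With probability at least $1-1/K$, we have $\underline V_h^k(s)\le V_h^{\pi^k}(s)$ for all $k\le K$ and all $h,s$. Moreover, both $\mathbb E R(K)$ and $\mathbb E\sum_{k\le K}(V^*-\langle\nu,\underline V_1^k\rangle)$ are at most*
$$
32HL^{5/2}\,(40LA\sqrt S)^{H-1}\sqrt{SA(K+2SAL)}+H .
$$

Thus the certified lower bounds themselves have small regret. For $H=1$ the rate is $\widetilde O(\sqrt{SAK})$, which is minimax optimal up to logarithms. For larger $H$ the constant grows exponentially, unlike that of Theorem 1.

For $H=1$, the theorem uses $z^2=\widetilde O(A)$, or equivalently $\ln(1/\alpha)=\widetilde O(A)$. The rule needs this much pessimism.

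**Proposition 4.** *Let $S=H=1$. If $4(2L+1)z^2+1\le A/2$, then Algorithm 2 has $\mathbb E R(K)\ge K/4$ on some instance.*

Within the lower tail, therefore, raising the quantile level can destroy exploration. Lemma 2, Theorem 2, and Proposition 4 are proved in Appendix EC.3.

### 4.3 General Function Classes

**Theorem 3.** *With probability at least $1-\delta$, Algorithm 3 has the following properties.*

*(i) For all $j$ and $\pi$, $\underline V_j(\pi)\le V^\pi$. Moreover, $\underline V_j(\pi_{j+1})\ge V^{\pi_j}-\beta/n_j-L_{\mathcal F}/\beta$.*

*(ii) For all $i<j\le J$, $V^{\pi_j}\ge V^{\pi_i}-\frac14\sqrt{JL_{\mathcal F}/(CK)}$.*

*(iii) The regret against every $\pi\in\Pi_C$ is at most $11J^{3/2}\sqrt{CL_{\mathcal F}K}$.*

The proof is in Appendix EC.4. With $A$ actions and uniform $\pi_1$, the class $\Pi_A$ contains all policies. Part (iii) then matches the lower bound of Agarwal et al. (2012) up to logarithms. By part (ii), no deployed policy is noticeably worse than any earlier one, including the initial policy. The algorithm may permanently discard the optimal action at some states, and the proof bounds the total cost of these mistakes.

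## 5 Conclusions

A pessimistic agent that randomizes can learn online at the $\sqrt K$ rate without ever departing from its own criterion. In the models studied here, the conflict between robustness and exploration arises from evaluating actions separately or from being insufficiently pessimistic.

Our setting is episodic with uncertain rewards, whereas Song et al. (2026) study a continuing problem with known rewards. Their linear-regret example has an action whose value is known exactly. Such an action needs no hedge, so our results do not contradict that example.

Several questions remain open. Theorem 1 uses only the latest batch for rewards and treats transitions through confidence bounds. Its threshold $\alpha_0$ is not explicit, although the level-zero rule is. We do not know whether maximizing an exact joint posterior quantile, computed from all the data, can give regret $\mathrm{poly}(S,A,H)\sqrt K$. Nor do we know whether pure pessimism can remove the factor $\sqrt{H\Gamma}$ in Theorem 1(i).

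# Appendix: Proofs

If the last batch is truncated, we complete it for the purposes of the proof and also define the policy that would follow it.

We use one standard counting bound. If $I_i$ are adapted indicators with conditional means $p_i$, then $\exp\sum_{i\le t}(p_i/2-I_i)$ is a supermartingale. By Ville's inequality, with probability at least $1-e^{-L}$,
$$
\sum_{i\le t}I_i\ge\frac12\sum_{i\le t}p_i-L\qquad\text{for all }t.
\tag{EC.1}
$$

## EC.1 Proofs for Section 2

**Proof of Proposition 1.** Some arm is chosen first with probability at least $1/2$. Give it mean $3/4$, and give the other arm mean $1$.

For integers $u>v\ge0$ and $t\in(0,1/2]$, the distribution function of $\mathrm{Beta}(1+u,1+v)$ at $t$ is strictly smaller than that of $\mathrm{Beta}(1+v,1+v)$. The latter is at most $t$, because it is convex on $[0,1/2]$ and fixes both endpoints. Hence an arm with more successes than failures has $\alpha_k$-quantile greater than $\alpha_k$, which is the quantile of an unplayed arm.

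With all the data, successes exceed failures at all times with probability $3/4-1/4=1/2$, by the gambler's ruin formula. With batches, Hoeffding's inequality shows that they do so in every batch with probability at least $1-Ke^{-n/8}\ge1/2$. In either case, the better arm is never played with probability at least $1/4$, and then the regret is $K/4$. ∎

**Proof of Proposition 2.** For $t<\min_xd(x)$, substitute $\tilde r(x)=tu_x/d(x)$ in the Beta densities. As $t\downarrow0$, dominated convergence on the simplex $\{u\ge0:\sum_xu_x\le1\}$ gives
$$
\mathbb P(\langle d,\tilde r\rangle\le t)=(\kappa_0+o(1))\,t^{|c|}\prod_xd(x)^{-c_x},
$$
where $\kappa_0>0$ does not depend on $d$. Inverting this relation proves (1).

Let $\Psi(d)$ be the right-hand side of (1). By strict concavity of $\ln\Psi$, it has a unique maximizer $d^0$ over $\mathcal D$, and $d^0$ is strictly positive. Suppose that maximizers $d_\alpha$ converge to $\bar d$ along a sequence $\alpha\downarrow0$. For any $\eta>0$, eventually $d_\alpha\le\bar d+\eta\mathbf 1$, so
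$$
\rho^\alpha(\langle\bar d+\eta\mathbf 1,\tilde r\rangle)\ge\rho^\alpha(\langle d_\alpha,\tilde r\rangle)\ge\rho^\alpha(\langle d^0,\tilde r\rangle).
$$
By (1), $\Psi(\bar d+\eta\mathbf 1)\ge\Psi(d^0)$. Letting $\eta\downarrow0$ gives $\bar d=d^0$. Compactness completes the proof. ∎

## EC.2 Proofs for Algorithm 1

**Lemma 3.** *If $Y\sim\mathrm{Bin}(n,p)$ with $p>0$, then $\mathbb E\ln(Y+2/3)\ge\ln(np)$.*

*Proof.* The inequality $\ln(v/u)\le(v-u)/\sqrt{uv}$, valid for $v\ge u>0$, gives
$$
\ln\frac{k+5/3}{k+2/3}\le\frac1{\sqrt{(k+2/3)(k+5/3)}}\le\frac1{k+1}\qquad(k\ge0).
$$
Hence, with $Y'\sim\mathrm{Bin}(n-1,p)$,
$$
\frac d{dp}\mathbb E\ln(Y+2/3)=n\,\mathbb E\ln\frac{Y'+5/3}{Y'+2/3}\le n\,\mathbb E\frac1{Y'+1}=\frac{1-(1-p)^n}p\le\frac1p .
$$
So $\mathbb E\ln(Y+2/3)-\ln(np)$ is nonincreasing in $p$, and it is positive at $p=1$. ∎

### Proof of Lemma 1

The maximizer $q_m$ of (3) is positive on $\mathcal X_m$. Its first-order condition implies that, for every policy $\pi$,
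$$
\sum_{x\in\mathcal X_m}\bigl(1+Y_{m-1}(x)\bigr)\frac{\underline d_m^\pi(x)}{q_m(x)}\le D+\sum_xY_{m-1}(x)\le B:=D+nH .
\tag{EC.2}
$$
The kernels $\underline P_m$ are nondecreasing in $m$, so $w_{m+1}\ge w_m$ and $\mathcal X_{m+1}\supseteq\mathcal X_m$. Apply (EC.2) to batch $m+1$ and $\pi^*$, and split $1+Y_m$ into $Y_m+2/3$ and $1/3$:
$$
\frac{D+\sum_xY_m(x)}n\ge\sum_xw_m(x)\frac{Y_m(x)+2/3}{nq_{m+1}(x)}+\frac13\sum_x\frac{w_{m+1}(x)}{nq_{m+1}(x)} .
\tag{EC.3}
$$
Given the past, $Y_m(x)\sim\mathrm{Bin}(n,d_m(x)r(x))$. The left-hand side therefore has conditional mean $D/n+V^{\pi_m}$.

Fix $x$ with $w_m(x)r(x)>0$ and suppress it from the notation. Since $\underline P_m\le P^c$, we have $d_m\ge q_m>0$. The inequality $y\ge r+r\ln(y/r)$ and Lemma 3 give
$$
\mathbb E_m\frac{Y_m+2/3}{nq_{m+1}}\ge r+r\,\mathbb E_m\ln\frac{d_m}{q_{m+1}}\ge r-r\,\mathbb E_m\ln\frac{q_{m+1}}{q_m}.
$$
The logarithm separates $Y_m$ from $q_{m+1}$, so their dependence causes no difficulty. If $r(x)=0$, the same bound is trivial. Substituting into (EC.3) proves (6). ∎

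### Proof of Theorem 1

**Step 1: the good event.** Define the missing mass and the cumulative expected count by
$$
\ell_m(x)=1-\sum_{s'}\underline P_m(s'\mid x),\qquad \Lambda_m(x)=n\sum_{i<m}d_i(x),
$$
with $\ell_m(x)=0$ at stage $H$. Let $\mathcal G_m$ be the event that, for all $i\le m$ and all $x$,
$$
\underline P_i\le P^c,\qquad \ell_i(x)\le8\sqrt{\Gamma L/\Lambda_i(x)} .
\tag{EC.4}
$$
This event is determined before batch $m$, and $\mathcal G_1$ always holds.

The Bernoulli relative entropy between $\hat p$ and $p$ is at least $(\sqrt{\hat p}-\sqrt p)^2$. By Chernoff's bound, an empirical frequency from $N$ samples therefore satisfies $|\sqrt{\hat p}-\sqrt p|\le\sqrt{L/N}$ with probability at least $1-2e^{-L}$. Require this for all $x$, $s'$, and $N\le K$. Require also (EC.1) for the visits to each $x$. The total failure probability is at most $3SDKe^{-L}\le1/K$.

On this event, every lower bound in (2) is at most the true probability, so every update is accepted. Moreover,
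$$
0\le P^c(s'\mid x)-\underline P_m(s'\mid x)\le4\sqrt{P^c(s'\mid x)L/N_m(x)},
$$
and hence $\ell_m(x)\le4\sqrt{\Gamma L/N_m(x)}$. If $\Lambda_m(x)\ge4L$, then $N_m(x)\ge\Lambda_m(x)/4$ and (EC.4) follows. Otherwise it follows from $\ell_m(x)\le1$. Thus $\mathbb P(\mathcal G_M)\ge1-1/K$.

**Step 2: decomposition.** Let $\tau$ be the largest $m\le M$ for which $\mathcal G_m$ holds. For $m\le\tau$, the pessimistic model is obtained from the true MDP by stopping some episodes early. Under $\pi^*$, the probability of stopping is $\langle w_m,\ell_m\rangle$. Therefore
$$
V^*-\langle w_m,r\rangle\le H\langle w_m,\ell_m\rangle .
$$
Multiply (6) by the indicator of $\mathcal G_m=\{m\le\tau\}$, sum over $m$, and take expectations. In the last term of (6), discard the contribution involving $q_{\tau+1}$ and use $q_m\le d_m$ for $m\le\tau$. We obtain
$$
\mathbb E\sum_{m\le\tau}(V^*-V^{\pi_m})\le\frac{MD}n+\mathbb E\sum_x\bigl(r(x)T_1(x)+T_2(x)\bigr),
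\tag{EC.5}
$$
where, suppressing $x$ and omitting terms with $w_m=0$,
$$
T_1=\sum_{m\le\tau}w_m\ln\frac{q_{m+1}}{q_m},\qquad
T_2=\sum_{m\le\tau}w_m\left(H\ell_m-\frac{\mathbb I\{m\ge2\}}{3nd_m}\right).
$$
We bound both terms pathwise, using $0=w_0\le w_1\le\dots\le w_\tau\le d^*$.

**Step 3: the logarithmic term.** By (EC.2), $q_m\ge w_m/B$. Summation by parts and $q_{\tau+1}\le1$ give
$$
T_1\le\sum_{m\le\tau}(w_m-w_{m-1})\ln\frac B{w_m}\le\int_0^{d^*}\ln\frac Bu\,du=d^*\Bigl(1+\ln\frac B{d^*}\Bigr).
$$
At each stage, $d^*$ is a distribution on $SA$ points. Since $B\le2DK$,
$$
\sum_xr(x)T_1(x)\le H\bigl(1+\ln B+\ln(SA)\bigr)\le2HL .
$$

**Step 4: the cost of pessimistic transitions.** Write $w_m=\int_0^{d^*}\mathbb I\{w_m>u\}\,du$. For fixed $u$, the set $\{m\le\tau:w_m>u\}$ is either empty or an interval $\{m_0,\ldots,\tau\}$ on which $d_m>0$. In the latter case, put
$$
Z=\sum_{i=m_0+1}^\tau\frac1{nd_i}.
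$$
For $m=m_0+1+j\le\tau$ with $j\ge1$, the Cauchy–Schwarz inequality gives $\Lambda_m\ge\sum_{i=m_0+1}^{m_0+j}nd_i\ge j^2/Z$. Hence $\ell_m\le8\sqrt{\Gamma LZ}/j$. Bound the first two values of $\ell_m$ by one, and use $\sum_{j\le M}1/j\le L$:
$$
\sum_{m=m_0}^\tau\left(H\ell_m-\frac{\mathbb I\{m\ge2\}}{3nd_m}\right)
\le2H+8HL\sqrt{\Gamma LZ}-\frac Z3\le2H+48H^2\Gamma L^3 .
$$
Integrating over $u$ and using $\sum_xd^*(x)=H$ gives $\sum_xT_2(x)\le50H^3\Gamma L^3$.

Finally,
$$
R(K)\le n\sum_{m\le\tau}(V^*-V^{\pi_m})+KH\,\mathbb I\{\tau<M\}.
$$
Combining the bounds gives $\mathbb E R(K)\le MD+52nH^3\Gamma L^3+H$, which proves (i).

**Step 5: known transitions.** Here $\tau=M$, $w_m=d^*$, $q_m=d_m$, and $T_2\le0$. The logarithmic term telescopes to $T_1=d^*\ln(d_{M+1}/d_1)$. Applying (EC.2) with $m=1$ and $\pi=\pi_{M+1}$ gives $d_{M+1}\le Dd_1$. Hence $\sum_xr(x)T_1(x)\le V^*\ln D$, and (EC.5) proves (ii).

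**Step 6: positive levels.** After rounding, there are finitely many possible histories. Each history determines the polytope and the posterior, independently of the unknown parameters. Apply Proposition 2 on the coordinates $\mathcal X_m$. The limiting maximizer is positive on these coordinates, and both rules act uniformly elsewhere. The action probabilities at level $\alpha$ therefore converge to those at level zero, uniformly over histories.

Choose $\alpha_0$ so that, for $\alpha\le\alpha_0$, they differ by at most $(HK)^{-2}$ in total variation. The two runs can then be coupled to agree with probability at least $1-1/(HK)$. Their expected total rewards differ by at most one, which proves (iii). ∎

### Proof of Proposition 3

All vectors below are indexed by the reachable triples. Fix a positive vector $g'$. Consider one episode of batch $m$, with triples $x_h$ and rounded rewards $R_h$. By the arithmetic–geometric mean inequality,
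$$
\mathbb E_m\prod_hg'(x_h)^{R_h/H}\le\frac1H\sum_h\mathbb E_m\,g'(x_h)^{R_h}=1+\frac1H\sum_xd_m(x)r(x)\bigl(g'(x)-1\bigr).
$$
The episodes in a batch are conditionally independent. By Markov's inequality, with probability at least $1-e^{-(D+1)L}$,
$$
\sum_xY_m(x)\ln g'(x)\le n\sum_xd_m(x)r(x)\bigl(g'(x)-1\bigr)+H(D+1)L .
$$
Take a union bound over $m$ and over all $g'$ with entries in $\{1/n,2/n,\ldots,B\}$. There are at most $(nB)^D\le e^{DL}$ such vectors, so the failure probability is at most $Ke^{-L}\le1/K$.

For any policy $\pi$, (EC.2) shows that $g=d^\pi/d_m$ has entries in $[0,B]$. Rounding $g$ up to the grid gives
$$
\sum_xY_m(x)\ln g(x)\le n(V^\pi-V^{\pi_m})+H+H(D+1)L .
$$
Adding $\sum_x\ln g(x)\le D\ln B\le DL$ yields $F_{m+1}(d^\pi)-F_{m+1}(d_m)\le n(V^\pi-V^{\pi_m})+4HDL$. ∎

## EC.3 Proofs for Algorithm 2

### Proof of Lemma 2

Let $\lambda$ be the unique solution of the first equation in (7). For every distribution $p$, the Cauchy–Schwarz inequality gives
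$$
\sum_ap_a(\widehat Q_a-\lambda)\le\sum_ap_a(\widehat Q_a-\lambda)_+\le z\Bigl(\sum_ap_a^2/\phi_a\Bigr)^{1/2}.
$$
Equality holds exactly for the distribution in (7), which proves the first claim. Its normalizing constant is at most $z\sqrt W$, again by Cauchy–Schwarz.

Since $(\widehat Q_a-\lambda)_+\le\Delta_++b/\sqrt{\phi_a}$, the triangle inequality applied to (7) gives $z\le\Delta_+\sqrt W+b\sqrt A$. Hence $\Delta\ge(z-b\sqrt A)/\sqrt W>0$. The assumption on $\phi_{a^*}$ gives $\widehat Q_{a^*}-\lambda\ge\Delta-4b\sqrt{A/W}$. Therefore
$$
\frac{p_{a^*}}{\phi_{a^*}}\ge\frac{\Delta-4b\sqrt{A/W}}{z\sqrt W}\ge\frac1W\Bigl(1-\frac{5b\sqrt A}z\Bigr).
$$
This proves the first and last inequalities in (8). Finally, (7) implies $\widehat Q_{a^*}-\lambda\le z/\sqrt{\phi_{a^*}}$, so $\Delta\le4(z+b)\sqrt{A/W}\le5z\sqrt{A/W}$. ∎

### Proof of Theorem 2

Put $b_h=3H\sqrt L+8\sqrt{SA}\,z_{h+1}$, so that $z_h=5Lb_h\sqrt A$. Let $W_h(s)=\sum_a\phi(h,s,a)$, and fix an optimal action $a^*$ at each $(h,s)$. Let $N(x,s')$ count the transitions from $x$ to $s'$. Let $\mathcal G_k$ be the event that the following hold at the start of each of the first $k$ episodes:

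- **(a)** $\bigl|\sum_{i\le N(x)}(R_i+V^*_{h+1}(s_i')-Q^*(x))\bigr|\le H\sqrt{N(x)L}$ for every $x=(h,s,a)$;
- **(b)** $N(x,s')\ge N(x)P^c(s'\mid x)/2-L$ for every $s'$ and every $x$ with $h<H$;
- **(c)** $\phi(h,s,a^*)\ge W_h(s)/(16A)$ for every $(h,s)$.

**Step 1: backward induction.** We show that on $\mathcal G_k$, Lemma 2 applies at every $(h,s)$ in episode $k$, with $Q=Q^*$ and $b=b_h$. Its conclusion gives
$$
0\le V_h^*(s)-\underline V_h(s)\le5z_h\sqrt{A/W_h(s)} .
\tag{EC.6}
$$
Assume (EC.6) at stage $h+1$. For $h=H$, the continuation error is zero. Since $W_{h+1}(s')\ge N(x,s')$,
$$
|\widehat Q(x)-Q^*(x)|\le\frac{H\sqrt{N(x)L}+2LH+5z_{h+1}\sqrt A\sum_{s'}\sqrt{N(x,s')}}{\phi(x)}\le\frac{b_h}{\sqrt{\phi(x)}} .
$$
The three terms come from (a), the prior, and the continuation value. Together with (c), this verifies the hypotheses of Lemma 2 and completes the induction.

**Step 2: validity of the certificates.** By (b), $W_{h+1}(s')\ge2AL+N(x,s')\ge\phi(x)P^c(s'\mid x)/2$. Hence (EC.6) gives
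$$
\sum_{s'}P^c(s'\mid x)\bigl(V_{h+1}^*-\underline V_{h+1}\bigr)(s')\le8z_{h+1}\sqrt{SA/\phi(x)} .
$$
Also, $\widehat Q(x)\le Q^*(x)+H\sqrt{L/\phi(x)}$, by (a) and $\underline V_{h+1}\le V^*_{h+1}$. It follows that
$$
r(x)+\sum_{s'}P^c(s'\mid x)\underline V_{h+1}(s')\ge\widehat Q(x)-\frac{b_h}{\sqrt{\phi(x)}} .
$$
Average this inequality over the deployed mixture. By Cauchy–Schwarz and $b_h\sqrt A\le z_h$, the averaged right-hand side is at least $\lambda_h(s)$. True values are nonnegative, so backward induction gives $V_h^{\pi^k}\ge\underline V_h^k$ on $\mathcal G_k$.

**Step 3: the optimal action keeps its share.** Fix $(h,s)$, write $W=W_h(s)$ and $\phi_*=\phi(h,s,a^*)$, and define
$$
\Xi=\prod_{j=1}^L\frac{W-j}{\phi_*-j}.
$$
Initially $\Xi\le(2A)^L$, and at all times $\Xi\ge(W/\phi_*)^L$. On $\mathcal G_k$, the first inequality in (8) shows that a visit to $(h,s)$ in episode $k$ multiplies $\Xi$ in conditional expectation by
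$$
\frac W{W-L}\Bigl(1-\frac{Lp_{a^*}}{\phi_*}\Bigr)\le1+\frac1{W-L}.
$$
Over at most $K$ visits, the product of these upper bounds telescopes to at most $1+K\le e^L$.

Divide $\Xi$ by the running product of these bounds, and stop at the first $k$ for which $\mathcal G_k$ fails. The result is a nonnegative supermartingale. By Ville's inequality, the probability that (c) fails at $(h,s)$ at this stopping time is at most
$$
\frac{(2A)^Le^L}{(16A)^L}=(e/8)^L\le e^{-L}.
$$
Apply Hoeffding's inequality to (a) for each sample size, and apply (EC.1) to (b). Then
$$
\mathbb P(\mathcal G_K^c)\le(2DK+SD+HS)e^{-L}\le1/K .
$$

**Step 4: regret.** On $\mathcal G_k$, Step 2 bounds the regret of episode $k$ by $V^*-\langle\nu,\underline V_1^k\rangle$. This is the conditional mean of $V_1^*-\underline V_1^k$ at the realized initial state. Apply the last inequality in (8) at that state. In expectation, $p_{a^*}$ may be replaced by the indicator that $a^*$ is played.

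Suppose that $s$ is the initial state $K_s$ times. Over these episodes, we have $W\le K_s+2AL$ and $\sum W^{-1/2}\le2\sqrt{K_s}$. We also have $\sum\mathbb I\{a^*\text{ is played}\}/\phi_*\le L$. The events $\mathcal G_k^c$ contribute at most $H$ in total. Both expectations in the theorem are therefore at most
$$
\mathbb E\sum_s\Bigl(8b_1\sqrt{AK_s}+Lz_1\sqrt{K_s+2AL}\Bigr)+H\le2Lz_1\sqrt{S(K+2SAL)}+H .
$$
Solving the recursion gives $z_1\le16HL^{3/2}\sqrt A\,(40LA\sqrt S)^{H-1}$, which completes the proof. ∎

### Proof of Proposition 4

First let every arm pay exactly $1/2$. After $t$ episodes,
$$
\sum_a\phi_a\widehat Q_a^2=\sum_a\frac{N_a^2}{4(2L+N_a)}\ge\frac t{4(2L+1)} .
$$
Whenever $t>4(2L+1)z^2$, equation (7) forces $\lambda>0$. An unplayed arm has $\widehat Q_a=0$ and then receives probability zero. At most $A/2$ arms are ever played, so some arm remains unplayed with probability at least $1/2$.

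Now change the reward of that arm to $1$. The probability that it is never played is unchanged, and on this event the regret is $K/2$. ∎

## EC.4 Proof of Theorem 3

We first analyze one update at one state. In the next lemma, $\mathbb E$ and $\|\cdot\|$ denote expectation and the $L^2$ norm under the current action distribution. Put $\sigma=\|\hat r-r\|$. Let
$$
\hat g=(\hat r-\hat\lambda)_+/\epsilon,\qquad g=(r-\lambda)_+/\epsilon
$$
be the actual and the noiseless update densities, normalized so that $\mathbb E\hat g=\mathbb Eg=1$.

**Lemma 4.** *Let $t\in\mathbb R$, $u_t=(r-t)_+$, and $\eta\in(0,1)$. Set $\theta=2$ if $\lambda\le t-2\epsilon$, and $\theta=1$ otherwise. Then*
$$
\mathbb E[\hat gr]\ge\max\{\mathbb Er,\lambda\}-\frac{\sigma^2}{4\epsilon},
\tag{EC.7}
$$
$$
\mathbb E[\hat gu_t]\ge(1-\eta)\,\theta\,\mathbb Eu_t-\frac{\sigma^2}{2\eta\epsilon}.
\tag{EC.8}
$$

*Proof.* Optimality of $\hat g$ gives $\mathbb E[(g'-\hat g)(\hat r-\epsilon\hat g)]\le0$ for every bounded density $g'$. Taking $g'=1$ yields
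$$
\mathbb E[(\hat g-1)r]\ge\epsilon\|\hat g-1\|^2-\sigma\|\hat g-1\|\ge-\frac{\sigma^2}{4\epsilon}.
$$
Taking $g'=g$ and using $r-\epsilon g=\lambda-(\lambda-r)_+$ yields
$$
\epsilon\|\hat g-g\|^2+\mathbb E[\hat g(\lambda-r)_+]\le\sigma\|\hat g-g\| .
$$
Hence $\|\hat g-g\|\le\sigma/\epsilon$ and $\mathbb E[\hat g(\lambda-r)_+]\le\sigma^2/(4\epsilon)$. These bounds prove (EC.7).

If $t\ge\lambda$, then $u_t\le\epsilon g$, so $\|u_t\|^2\le\epsilon\,\mathbb E[gu_t]$. Therefore
$$
\bigl|\mathbb E[(\hat g-g)u_t]\bigr|\le\frac\sigma\epsilon\sqrt{\epsilon\,\mathbb E[gu_t]}\le\eta\,\mathbb E[gu_t]+\frac{\sigma^2}{4\eta\epsilon}.
$$
If $t<\lambda$, then $u_t\ge u_\lambda-(\lambda-r)_++\lambda-t$, while $\mathbb E[gu_t]=\mathbb E[gu_\lambda]+\lambda-t$. Apply the preceding display to $u_\lambda$, together with the bound on $\mathbb E[\hat g(\lambda-r)_+]$. In both cases,
$$
\mathbb E[\hat gu_t]\ge(1-\eta)\mathbb E[gu_t]-\frac{\sigma^2}{2\eta\epsilon}.
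$$
Both $g$ and $u_t$ are nondecreasing functions of $r$, so Chebyshev's association inequality gives $\mathbb E[gu_t]\ge\mathbb Eu_t$. If $\lambda\le t-2\epsilon$, then $g\ge2$ wherever $u_t>0$. This proves (EC.8). ∎

**Step 1: regression.** Condition on the data before batch $j$, and fix $f\in\mathcal F$. Let $\zeta=(f-R)^2-(r-R)^2$ be its excess loss on one sample with reward $R$. By Hoeffding's lemma,
$$
\mathbb E[e^{-\zeta}\mid s,a]\le e^{-(f-r)^2/2}\le1-(f-r)^2/3 .
$$
The probability that $f$ has empirical loss at most that of $r$ is therefore at most $\exp(-n_j\mathbb E(f-r)^2/3)$. Put
$$
\sigma_j^2(s)=\mathbb E_{a\sim\pi_j}(\hat r_j-r)^2(s,a),\qquad \Sigma(s)=\sum_{j\le J}\frac{\sigma_j^2(s)}{\epsilon_j}.
$$
By a union bound, with probability at least $1-\delta$,
$$
\mathbb E_{s\sim\nu}\sigma_j^2(s)\le\frac{L_{\mathcal F}}{n_j}\quad\text{for all }j,
\qquad\text{and hence}\qquad
\mathbb E_{s\sim\nu}\Sigma(s)\le\frac{JL_{\mathcal F}}\beta .
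\tag{EC.9}
$$
The rest of the argument is deterministic on this event.

**Step 2: parts (i) and (ii).** For any density $g'$,
$$
|g'(\hat r_j-r)|\le\frac{\epsilon_j}2(g')^2+\frac{(\hat r_j-r)^2}{2\epsilon_j}.
$$
Integrating with $g'=d\pi/d\pi_j$ gives $\underline V_j(\pi)\le V^\pi$. Integrating with $g'=1$ gives $\underline V_j(\pi_j)\ge V^{\pi_j}-\epsilon_j-L_{\mathcal F}/\beta$. Since $\pi_{j+1}$ maximizes $\underline V_j$, part (i) follows. Summing (EC.7) over batches and applying (EC.9) proves (ii).

**Step 3: part (iii).** Fix $\pi\in\Pi_C$ and a state $s$. We choose a target in hindsight, lowering the value of $\pi$ by an amount that covers all regression errors at this state:
$$
v=\mathbb E_{a\sim\pi}r(s,a),\qquad \Delta=4CJ\,\Sigma(s)+1/K,\qquad t=v-\Delta .
$$
Let $U_j=\mathbb E_{a\sim\pi_j}(r(s,a)-t)_+$. The density bound gives $U_1\ge\Delta/C$, and $U_j\le1+\Delta$ for every $j$.

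Apply (EC.8) with $\eta=1/(2J)$, and write $\theta_j$ and $\lambda_j$ for the quantities in update $j$. The products $\Theta_j=\prod_{i\le j}(1-\eta)\theta_i$ satisfy $\Theta_j\ge\frac12\prod_{i\le j}\theta_i\ge\frac12$. Dividing (EC.8) by $\Theta_j$ and summing over $j$ gives
$$
\frac{U_{J+1}}{\Theta_J}\ge U_1-2J\,\Sigma(s)\ge\frac\Delta{2C}.
$$
It follows that
$$
\prod_{j\le J}\theta_j\le\frac{4C(1+\Delta)}\Delta\le8CK<2^G .
$$
Every complete group of $G$ equal-length batches therefore contains an index $j$ with $\theta_j=1$. For this index, $\lambda_j>t-2\epsilon_j$. By (EC.7), every later policy has mean reward at least $t-2\epsilon_j-\Sigma(s)/4$ at $s$. Batch lengths double between groups, so every batch $i$ outside the first group satisfies
$$
v-\mathbb E_{a\sim\pi_i}r(s,a)\le\frac{4\beta}{n_i}+5CJ\,\Sigma(s)+\frac1K .
$$
Integrate over $s$, apply (EC.9), and sum over episodes. The first group contains at most $J$ episodes. The regret against $\pi$ is therefore at most
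$$
J+4\beta J+\frac{5CJ^2L_{\mathcal F}K}\beta+1=9J\beta+J+1\le11J\beta .
$$
Since $J\beta=J^{3/2}\sqrt{CL_{\mathcal F}K}$, this proves (iii). ∎
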